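\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\ii}{\mathrm{i}}
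\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of quantum speedups\\ for stochastic convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sidford and Zhang showed that a convex function on $\R^d$ can be minimized to accuracy $\epsilon$ with $\tO(\min\{d^{5/8}\epsilon^{-3/2},d^{3/2}\epsilon^{-1}\})$ queries to a quantum stochastic gradient oracle of bounded second moment. We give a short proof of this theorem whose only outside ingredients are the inequalities of Hoeffding and Gr\"unbaum. The proof also recovers the later $\tO(d/\epsilon)$ bound of Marsden, O'Carroll, Sidford, and Zhang. It runs the center of gravity method on biased coin flips and simulates the whole run at once using a catalyst. It needs no phase estimation, singular value transformation, truncation, debiasing, smoothing, or acceleration.
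\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

A classical algorithm needs on the order of $\epsilon^{-2}$ stochastic gradients to minimize a Lipschitz convex function to accuracy $\epsilon$, already in one dimension. Sidford and Zhang~\cite{SZ} proved that quantum access to the same gradients does better when the dimension $d$ is moderate. Their proof starts from the multivariate mean estimator of Cornelissen, Hamoudi, and Jerbi~\cite{CHJ}, which rests on phase estimation and singular value transformation. They remove its bias by multilevel Monte Carlo and feed it to two algorithms. One is an accelerated method applied to a Gaussian smoothing of the objective. The other is a cutting plane method followed by a tournament of line searches.

Marsden, O'Carroll, Sidford, and Zhang~\cite{MOSZ} later obtained an $\tO(d/\epsilon)$ bound, which together with stochastic gradient descent (SGD) dominates both rates of~\cite{SZ}. They observed that a cutting plane has to be accurate only in the direction of the minimizer. This makes a single algorithm sufficient, but it asks more of the quantum subroutine: they reopen the analysis of~\cite{CHJ} to build an unbiased estimator whose error in each fixed direction is small with high probability.

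Both proofs thus depend on a substantial theory of mean estimation, which makes each gradient estimate reliable enough to be used many times in a row. \emph{Can the speedup be derived directly from the definition of the oracle?} We show that it can. We design a classical algorithm for an idealized source of coin flips, and we simulate its entire run in one piece, so that a constant simulation error is incurred once per run. The simulation comes from an exact identity for a single reflection, and its cost is a second moment. The tools behind it have antecedents, which we describe in Section~\ref{sec:related}, but every quantum statement we use is proved here.

\paragraph{General notation.}
Norms are Euclidean, $\Ball$ is the closed unit ball of $\R^d$, $[T]=\{1,\dots,T\}$, and $\ii=\sqrt{-1}$. Vectors of $\R^d$ are set in bold. Writing $f^*=\inf f$, a point $\x$ is \emph{$\epsilon$-optimal} if $f(\x)\le f^*+\epsilon$, and a random point is \emph{expected $\epsilon$-optimal} if this holds in expectation. The symbol $\tO$ hides powers of $\log(2dLR/\epsilon)$. Orthogonal direct sums are written $\oplus$, and vectors in them need not be normalized.

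\subsection{Quantum stochastic optimization oracles}

We work in the model of~\cite{SZ}. Registers may hold real vectors, a query is one application of the oracle or its inverse (possibly in superposition), and all other operations are free.

\begin{definition}[Quantum sampling oracle, QSGO]\label{def:oracle}
For each $\x\in\R^d$ let $\g(\x)$ be a random vector in $\R^d$ with law $p_\x$ and mean $\bmu(\x)$. A \emph{quantum sampling oracle} for $\g$ is a unitary $O_\g$ on a Hilbert space $\cK$ such that
\[
O_\g\ket{\x,0}=\ket{\x}\otimes\int_{\R^d}\sqrt{p_\x(\vv)\,\mathrm{d}\vv}\,\ket{\vv}\otimes\ket{\mathrm{garbage}(\x,\vv)}.
\]
It is \emph{$L$-bounded} if $\E\|\g(\x)\|^2\le L^2$ for all $\x$. It is a \emph{quantum stochastic gradient oracle (QSGO)} for $f$ if $\bmu=\nabla f$.
\end{definition}

All that we use is that $\ket{\x,0}$ is a known unit vector, and that measuring the \emph{value register} $\ket{\vv}$ of $O_\g\ket{\x,0}$ produces a sample of $\g(\x)$. In particular, $p_\x$ may be discrete. For non-differentiable $f$, the proofs hold verbatim with $\nabla f(\x)$ any choice of subgradient.

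\subsection{Results}

The problem and the theorem below are Problem~1 and Theorem~1 of~\cite{SZ}.

\begin{problem}[Quantum stochastic convex optimization]\label{prob:SCO}
Let $f\colon\R^d\to\R$ be convex with a minimizer $\x^*$ of norm at most $R$. Given an $L$-bounded QSGO for $f$, output an expected $\epsilon$-optimal point.
\end{problem}

\begin{theorem}[Informal version of Theorem~\ref{thm:formal}]\label{thm:main}
There is a quantum algorithm for Problem~\ref{prob:SCO} with query complexity
$\tO(\min\{d^{5/8}(LR/\epsilon)^{3/2},\,d^{3/2}LR/\epsilon\})$.
\end{theorem}

We prove it with the exponents $5/8$ and $3/2$ of $d$ lowered to $1/2$ and $1$, and with a query bound that holds on every execution. These improved exponents already follow from~\cite{MOSZ} and SGD. Our contribution is the proof, which Table~\ref{tab:compare} compares with the earlier ones. Like the theorem itself, it concerns queries only: we compute exact centroids and make no claim about running time.

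\begin{table}[ht]
\centering\small
\begin{tabular}{llp{4.7cm}p{4.7cm}}
\hline
Proof & Queries & Quantum ingredients & Optimization ingredients\\ \hline\hline
\cite{SZ} & $d^{5/8}\epsilon^{-3/2}$, $d^{3/2}\epsilon^{-1}$ & estimator of \cite{CHJ}, failure control, multilevel Monte Carlo & smoothing, acceleration, cutting planes, line searches\\ \hline
\cite{MOSZ} & $d\epsilon^{-1}$ & unbiased isotropic refinement of the estimator of \cite{CHJ} & cutting planes, line searches\\ \hline
Here & $d^{1/2}\epsilon^{-3/2}$, $d\epsilon^{-1}$ & Lemmas~\ref{lem:step} and~\ref{lem:reuse} & center of gravity, SGD\\ \hline
\end{tabular}
\caption{Proofs of quantum speedups for Problem~\ref{prob:SCO}, with $L=R=1$ and logarithms suppressed.}
\label{tab:compare}
\end{table}

\subsection{Additional related work}\label{sec:related}

\paragraph{Quantum mean estimation.}
Reading every coordinate of a vector from one linear phase is Jordan's idea~\cite{Jordan}, applied to means in~\cite{CHJ}. We replace the Fourier measurement by single-qubit Ramsey interferometry, which makes the outcomes independent and bounded. The phase $(1+\ii Y)/(1-\ii Y)$ and the vectors $e\pm\ii w$ in Lemma~\ref{lem:step} come from the scalar estimator of Kothari and O'Donnell~\cite{KO}, which Tang~\cite{Tang} extended to vectors.

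\paragraph{Catalysts and transducers.}
Lemma~\ref{lem:reuse} and its proof are the catalyst argument of Yolcu~\cite{Yolcu} and Belovs and Yolcu~\cite{BY}, in the form given by Belovs, Jeffery, and Yolcu~\cite{BJY}. The principle of composing exactly and paying for error at the end is also theirs. Chen, Gao, Wang, and Zhou~\cite{CGWZ} chain many short Cayley steps behind one query to simulate Hamiltonians, and we chain our steps in the same way. Li and Wang~\cite{LW} combine that construction with a Cayley-transformed query, so that a second moment takes the place of an operator norm. Lemma~\ref{lem:step} can be viewed as a scalar, discrete-time relative of their construction. Transducers for scalar mean estimation appear in~\cite{CAG}. What we add is the use of these ideas to simulate adaptive coin queries (Theorem~\ref{thm:sim}) at a cost independent of the dimension.

\paragraph{Cutting plane methods.}
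The center of gravity method is due to Levin~\cite{Levin} and Newman~\cite{Newman}. The plan of generating candidates by noisy cuts and then selecting among them is from~\cite{SZ}, and Lemma~\ref{lem:cog} follows the directional analysis of~\cite{MOSZ}. For the selection we use the standard expression of a function difference as a line integral of the gradient.

\subsection{Paper organization}
Section~\ref{sec:sim} defines coin queries and contains the quantum part of the proof. Section~\ref{sec:cog} minimizes a convex function with coin queries and deduces Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes.

\section{Quantum simulation of coin queries}\label{sec:sim}

In this section $O_\g$ is any $1$-bounded quantum sampling oracle, so that $\|\bmu(\x)\|\le1$ for all $\x$. We fix an integer $n\ge2$, which plays the role of the inverse accuracy, and put $m=n^4$.

\begin{definition}[Coin query]\label{def:coin}
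A \emph{coin query} to $\g$ at $\x$ returns $dm$ fresh independent signs $b_{jk}\in\{\pm1\}$, for $j\in[d]$ and $k\in[m]$, with
$\E\, b_{jk}=\sin(\mu_j(\x)/n)$.
\end{definition}

The next theorem says that a coin query costs $\mO(n)$ quantum queries, and that the simulation error does not grow with the number of coin queries.

\begin{theorem}\label{thm:sim}
Consider a deterministic classical algorithm that makes $T$ adaptive coin queries to $\g$. With $\mO(nT)$ queries to $O_\g$, one can sample its sequence of $T$ answers to within total variation distance $1/8$.
\end{theorem}

We prepare for the proof with two lemmas. The first produces a small phase that depends on the mean, with the help of an auxiliary vector $c$, the \emph{catalyst}. For $\z\in\R^d$, let $Y_\z$ be the operator on $\cK$ that multiplies by $\ip{\z}{\vv}$, where $\vv$ is the content of the value register, and define the unitary
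\[
Q_\z=O_\g^{-1}\,\frac{1+\ii Y_\z}{1-\ii Y_\z}\,O_\g .
\]
Given a step size $h>0$, let $W_\x$ be the reflection of $\CC\oplus\cK$ that fixes $\phi=1\oplus\sqrt h\,\ket{\x,0}$ and negates every vector orthogonal to $\phi$. Note that $W_\x$ does not depend on the oracle.

\begin{lemma}\label{lem:step}
Let $\x,\z\in\R^d$ and $a=\ip{\z}{\bmu(\x)}$. There is a vector $c=c(\x,\z)\in\cK$ with
\[
W_\x(1\oplus c)=\frac{1+\ii ha}{1-\ii ha}\oplus Q_\z^{-1}c
\qquad\text{and}\qquad
\|c\|^2\le h\big(1+\E\ip{\z}{\g(\x)}^2\big).
\]
\end{lemma}

\begin{proof}
Put $e=\ket{\x,0}$ and $w=O_\g^{-1}Y_\z O_\g e$. By the definitions,
\[
\ip{e}{w}=a,\qquad \|w\|^2=\E\ip{\z}{\g(\x)}^2<\infty,\qquad Q_\z(e-\ii w)=e+\ii w .
\]
The vector $\chi=(-ha)\oplus\sqrt h\,w$ is orthogonal to $\phi$. Hence $W_\x(\phi+\ii\chi)=\phi-\ii\chi$, that is,
\[
W_\x\big((1-\ii ha)\oplus\sqrt h\,(e+\ii w)\big)=(1+\ii ha)\oplus\sqrt h\,(e-\ii w).
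\]
Divide by $1-\ii ha$ and take $c=\sqrt h\,(e+\ii w)/(1-\ii ha)$. Since $a$ is real, $\|e+\ii w\|^2=1+\|w\|^2$ and $|1-\ii ha|\ge1$, which gives the bound on $\|c\|^2$.
\end{proof}

The second lemma shows that a catalyst that is returned unchanged never has to be prepared.

\begin{lemma}[cf.\ {\cite[Theorem 3.2]{BJY}}]\label{lem:reuse}
Let $S$ be a unitary on $\cH\oplus\cP$ with $S(\xi\oplus c)=\tau\oplus c$. On $(\CC^N\otimes\cH)\oplus\cP$, let $S_r$ act as $S$ on $(\ket{r}\otimes\cH)\oplus\cP$ and as the identity on the other copies of $\cH$. Then, with $u=N^{-1/2}\sum_{r\in[N]}\ket{r}$,
\[
\big\|S_N\cdots S_1\big((u\otimes\xi)\oplus0\big)-(u\otimes\tau)\oplus0\big\|\le 2\|c\|/\sqrt N .
\]
\end{lemma}

\begin{proof}
Start instead from $(u\otimes\xi)\oplus (c/\sqrt N)$. Each $S_r$ turns the $r$-th component $\xi/\sqrt N$ into $\tau/\sqrt N$ and gives back $c/\sqrt N$, so the result is exactly $(u\otimes\tau)\oplus (c/\sqrt N)$. Dropping $c/\sqrt N$ from the input and from the output costs at most $\|c\|/\sqrt N$ each time.
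\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Write a sequence of answers as $s=(s^1,\dots,s^T)$ with blocks $s^t\in\{\pm1\}^{d\times m}$. The $t$-th query point $\x_t(s)$ is a known function of $s^1,\dots,s^{t-1}$. Let $\cH$ be the space of $dmT$ qubits with basis $\{\ket{s}\}$, and let $\xi\in\cH$ be the uniform superposition. Define
\[
\z_t(s)=\Big(\frac1{\sqrt m}\sum_{k\in[m]}s^t_{jk}\Big)_{j\in[d]},
\qquad
a_t(s)=\ip{\z_t(s)}{\bmu(\x_t(s))}.
\]

\emph{Step 1: coins from phases.}
Consider the following ideal circuit on $\xi$. In round $t=1,\dots,T$, multiply each $\ket{s}$ by $e^{\ii na_t(s)/2}$, and then apply
$G=\frac1{\sqrt2}\left(\begin{smallmatrix}1&\ii\\1&-\ii\end{smallmatrix}\right)$,
written in the basis $\ket{+1},\ket{-1}$, to every qubit of block $t$. Fix the earlier blocks and put $\theta_j=\mu_j(\x_t(s))/n$. As $\sqrt m=n^2$, the phase factors as $\prod_{j,k}\exp(\ii s^t_{jk}\theta_j/2)$. Block $t$ therefore ends in a product state, in which qubit $(j,k)$ takes the value $b\in\{\pm1\}$ with probability
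\[
\tfrac14\big|e^{\ii\theta_j/2}+\ii b\,e^{-\ii\theta_j/2}\big|^2=\tfrac12(1+b\sin\theta_j).
\]
Later rounds use block $t$ only as a control. So measuring the final state gives exactly the distribution of answers that we want.

\emph{Step 2: phases from small steps.}
Put $h=n/(4M)$ for an integer $M$. Replace the phase in round $t$ by $M$ steps, indexed by $(t,\ell)$ with $\ell\in[M]$, each of which multiplies $\ket{s}$ by
\[
\frac{1+\ii ha_t(s)}{1-\ii ha_t(s)}=e^{2\ii\arctan(ha_t(s))}.
\]
We have $|2M\arctan(ha)-na/2|\le|na|^3/M^2$ for real $a$, and $|a_t(s)|\le\sqrt{dm}$. Hence we can fix $M$, depending only on $n,d,T$, so that the final state $\tau$ of the new circuit is within distance $1/16$ of the ideal one. The size of $M$ will not affect the number of queries.

Let $\alpha_{t\ell s}$ be the amplitude of $\ket{s}$ in the new circuit just before step $(t,\ell)$. Up to that moment block $t$ has been touched only by the diagonal steps of round $t$. Thus, under the distribution $|\alpha_{t\ell s}|^2$ on $s$, block $t$ is uniform and independent of the earlier blocks. For a uniform block, the average of $\ip{\z_t(s)}{\vv}^2$ is $\|\vv\|^2$ for every $\vv$. It follows that
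\begin{equation}\label{eq:moment}
\sum_s|\alpha_{t\ell s}|^2\;\E\ip{\z_t(s)}{\g(\x_t(s))}^2=\sum_s|\alpha_{t\ell s}|^2\;\E\|\g(\x_t(s))\|^2\le1 .
\end{equation}

\emph{Step 3: all steps from two queries.}
Let $\cP=\bigoplus_{t,\ell,s}\cK_{t\ell s}$ consist of one copy of $\cK$ for each triple $(t,\ell,s)$, and set
\[
c=\bigoplus_{t,\ell,s}\alpha_{t\ell s}\,c\big(\x_t(s),\z_t(s)\big)\in\cP,
\qquad
Q=\bigoplus_{t,\ell,s}Q_{\z_t(s)} .
\]
By Lemma~\ref{lem:step} and~\eqref{eq:moment}, $\|c\|^2\le TM\cdot2h=nT/2$.

Define a unitary $V$ on $\cH\oplus\cP$ by following the circuit of Step~2. The gates $G$ act on $\cH$ as before and leave $\cP$ fixed. In place of step $(t,\ell)$, apply $W_{\x_t(s)}$ to the subspace $\CC\ket{s}\oplus\cK_{t\ell s}$ for every $s$. This $V$ uses no queries.

Now run $V$ on $\xi\oplus c$. We claim by induction that its $\cH$-component follows the circuit of Step~2 exactly. Indeed, $\cK_{t\ell s}$ is touched only at step $(t,\ell)$, so at that step the component in $\CC\ket{s}\oplus\cK_{t\ell s}$ is $\alpha_{t\ell s}\big(1\oplus c(\x_t(s),\z_t(s))\big)$. By Lemma~\ref{lem:step}, the reflection gives $\ket{s}$ the required phase and applies $Q_{\z_t(s)}^{-1}$ to the part in $\cK_{t\ell s}$. Therefore $V(\xi\oplus c)=\tau\oplus Q^{-1}c$, and
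\[
S=(I_\cH\oplus Q)\,V\qquad\text{satisfies}\qquad S(\xi\oplus c)=\tau\oplus c .
\]
One application of $S$, or of $S_r$ in Lemma~\ref{lem:reuse}, takes two queries. To see this, store the name of the direct summand in a label register next to a single copy of $\cK$, where each basis vector outside $\cP$ has its own label and a fixed state of $\cK$. Then $I\oplus Q$ consists of $O_\g$, the phase $(1+\ii Y_\z)/(1-\ii Y_\z)$, and $O_\g^{-1}$, with $\z$ read from the label and $\z=\0$ outside $\cP$.

\emph{Step 4: removing the catalyst.}
Apply Lemma~\ref{lem:reuse} with $N=512\,nT$. Using $2N$ queries, we obtain a state within distance $1/16$ of $u\otimes\tau$, and so within $1/8$ of $u$ tensored with the ideal final state. Measure $s$, returning a fixed sequence if the outcome lies in $\cP$. Unit vectors at distance at most $1/8$ give outcome distributions at total variation distance at most $1/8$.
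\end{proof}

\section{Quantum center of gravity method}\label{sec:cog}

In this section we deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:sim}. Replacing $f(\x)$, $\g(\x)$, and $\epsilon$ by $f(R\x)/(LR)$, $\g(R\x)/L$, and $\epsilon/(LR)$, we may assume that $L=R=1$. Then $\x^*\in\Ball$, and $f$ is $1$-Lipschitz because $\|\nabla f(\x)\|\le\E\|\g(\x)\|\le1$. We may also assume $\epsilon<1$, since otherwise $\0$ is $\epsilon$-optimal. We use two classical inequalities.

\begin{itemize}
\item \emph{Hoeffding}~\cite{Hoeffding}. If $X$ is a sum of independent random variables, the $k$-th of which lies in an interval of length $2\beta_k$, then $\Pr[X-\E X>\lambda(\sum_k\beta_k^2)^{1/2}]\le e^{-\lambda^2/2}$ for all $\lambda>0$.
\item \emph{Gr\"unbaum}~\cite{Grunbaum}. A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.
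\end{itemize}

\subsection{Properties of the center of gravity method with coin queries}

The \emph{estimate} given by a coin query is the vector $\tilde\g$ with coordinates $\tilde g_j=\frac nm\sum_{k}b_{jk}$. It always satisfies $\|\tilde\g\|\le n\sqrt d$, and its error in any fixed direction is of order $1/n$.

\begin{lemma}\label{lem:direction}
For every $\vu\in\R^d$ and $\lambda>0$, the estimate given by a coin query at $\x$ satisfies
\[
\Pr\big[\,|\ip{\tilde\g-\bmu(\x)}{\vu}|>(1+\lambda)\|\vu\|/n\,\big]\le2e^{-\lambda^2/2}.
\]
\end{lemma}

\begin{proof}
Since $|n\sin(\mu_j/n)-\mu_j|\le|\mu_j|^3/(6n^2)\le|\mu_j|/n$, we have $\|\E\tilde\g-\bmu(\x)\|\le1/n$. Apply Hoeffding's inequality to $\pm\ip{\tilde\g}{\vu}=\pm\sum_{j,k}\frac nm u_jb_{jk}$, noting that $\sum_{j,k}(\frac nmu_j)^2=\|\vu\|^2/n^2$.
\end{proof}

Algorithm~\ref{alg:cog} cuts along these estimates. A centroid is an interior point, so each $K_t$ is a convex body and each $\x_t$ lies in $\Ball$, whatever the answers are.

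\begin{algorithm}[ht]
\caption{Center of gravity method with coin queries}\label{alg:cog}
\DontPrintSemicolon
Set $T\leftarrow\lceil6d\ln(dn)\rceil$ and $K_1\leftarrow\Ball$\;
\For{$t=1,\dots,T$}{
Let $\x_t$ be the centroid of $K_t$, and $\tilde\g_t$ the estimate given by a coin query at $\x_t$\;
$K_{t+1}\leftarrow\{\y\in K_t:\ip{\tilde\g_t}{\y-\x_t}\le0\}$\;
}
\Return $\x_1,\dots,\x_T$\;
\end{algorithm}

\begin{lemma}\label{lem:cog}
Let $\lambda=\sqrt{2\ln(16T)}$. With probability at least $7/8$, one of the points returned by Algorithm~\ref{alg:cog} is $(2\lambda+4)/n$-optimal.
\end{lemma}

\begin{proof}
We first show that there is always a $t$ with $\ip{\tilde\g_t}{\x_t-\x^*}\le2/n$. Suppose not. Then every $\tilde\g_t$ is nonzero. Put $\rho=(dn)^{-2}$. Each point $\y$ of the ball $(1-\rho)\x^*+\rho\Ball\subseteq\Ball$ satisfies $\ip{\tilde\g_t}{\y-\x^*}\le2\rho n\sqrt d\le2/n$, so it survives every cut. Gr\"unbaum's inequality then gives $\rho^d\le(1-1/e)^T<e^{-T/3}\le\rho^d$, a contradiction.

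Next, $\x_t-\x^*$ has norm at most $2$ and is determined before the $t$-th query. By Lemma~\ref{lem:direction} and a union bound, with probability at least $7/8$ we have $|\ip{\tilde\g_t-\nabla f(\x_t)}{\x_t-\x^*}|\le2(1+\lambda)/n$ for all $t$. For the index $t$ found above, convexity now yields
\[
f(\x_t)-f^*\le\ip{\nabla f(\x_t)}{\x_t-\x^*}\le\frac2n+\frac{2(1+\lambda)}n .\qedhere
\]
\end{proof}

\subsection{Selecting an approximately optimal point}

To recognize a good candidate we estimate function values, by averaging the gradient along a segment.

\begin{lemma}\label{lem:value}
For $\x\in\Ball$ and $0<\delta\le1/2$, one can estimate $f(\x)-f(\0)$ to within $6/n$, with probability at least $1-\delta$, using $\mO(n\log(1/\delta))$ queries to the QSGO.
\end{lemma}

\begin{proof}
Let $\bar\g(\x)=\g(k\x/n)$ with $k$ uniform in $[n]$, and let $\bar\bmu(\x)$ be its mean. One query gives a $1$-bounded sampling oracle for $\bar\g$: prepare $n^{-1/2}\sum_k\ket{k}\ket{k\x/n,0}$, apply $O_\g$, and regard $k$ and $k\x/n$ as garbage. Put $D_k=\ip{\nabla f(k\x/n)}{\x}\in[-1,1]$. By convexity, $D_{k-1}/n\le f(k\x/n)-f((k-1)\x/n)\le D_k/n$. Summing over $k\in[n]$ gives
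\[
0\le\ip{\bar\bmu(\x)}{\x}-\big(f(\x)-f(\0)\big)\le(D_n-D_0)/n\le2/n .
\]
Simulate one coin query to $\bar\g$ at $\x$ by Theorem~\ref{thm:sim}, and let $\tilde\g$ be its estimate. By Lemma~\ref{lem:direction} with $\lambda=3$, the number $\ip{\tilde\g}{\x}$ is within $6/n$ of $f(\x)-f(\0)$, except with probability $2e^{-9/2}+1/8<1/4$. By Hoeffding's inequality, the median of $\lceil8\ln(1/\delta)\rceil$ independent repetitions fails with probability at most $\delta$.
\end{proof}

\subsection{Query complexity of the quantum center of gravity method}

Algorithm~\ref{alg:main} puts the two stages together.

\begin{algorithm}[ht]
\caption{Quantum center of gravity method}\label{alg:main}
\DontPrintSemicolon
Simulate Algorithm~\ref{alg:cog} by Theorem~\ref{thm:sim}, independently $\lceil\ln n\rceil$ times, and let $\Gamma\subset\Ball$ be the set of all points returned\;
Estimate $f(\x)-f(\0)$ for each $\x\in\Gamma$ by Lemma~\ref{lem:value} with $\delta=1/(n|\Gamma|)$\;
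\Return a point of $\Gamma$ with the smallest estimate\;
\end{algorithm}

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:formal}
Let $0<\epsilon<LR$. For a suitable $n$, Algorithm~\ref{alg:main} solves Problem~\ref{prob:SCO} with $\tO(dLR/\epsilon)$ queries in the worst case. The cheaper of Algorithm~\ref{alg:main} and SGD solves it with
\[
\tO\big(\min\{d^{1/2}(LR/\epsilon)^{3/2},\;dLR/\epsilon\}\big)
\]
queries in the worst case.
\end{theorem}

\begin{proof}
Recall that $L=R=1$, and take $\lambda$ from Lemma~\ref{lem:cog}. Each simulated run contains a $(2\lambda+4)/n$-optimal point with probability at least $7/8-1/8=3/4$. So $\Gamma$ contains one except with probability $4^{-\ln n}\le1/n$. All the value estimates are within $6/n$ except with probability $1/n$. Outside these two events the output is $(2\lambda+16)/n$-optimal, and it is always $2$-optimal because it lies in $\Ball$. Its expected error is therefore at most
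\[
\frac{2\lambda+20}{n}=\mO\bigg(\frac{\sqrt{\log(dn)}}{n}\bigg).
\]
This is at most $\epsilon$ for $n=\lceil C\epsilon^{-1}\sqrt{\ln(2d/\epsilon)}\,\rceil$ with $C$ a large absolute constant. Since $|\Gamma|\le T\lceil\ln n\rceil$, the number of queries is
\[
\mO\big(nT\log n+|\Gamma|\,n\log(n|\Gamma|)\big)=\mO\big(dn\log^3(dn)\big)=\tO(d/\epsilon).
\]

For the second claim, measuring the QSGO gives classical samples, so we can run SGD: $\y_1=\0$ and $\y_{t+1}=\y_t-\epsilon\,\g(\y_t)$. Expanding the square and using convexity,
\[
\E\|\y_{t+1}-\x^*\|^2\le\E\|\y_t-\x^*\|^2-2\epsilon\,\E[f(\y_t)-f^*]+\epsilon^2 .
\]
Summing over $t$ shows that the average of the first $\lceil\epsilon^{-2}\rceil$ iterates is expected $\epsilon$-optimal. Finally, a minimum is at most a geometric mean, so $\min\{d/\epsilon,\epsilon^{-2}\}\le d^{1/2}\epsilon^{-3/2}$.
\end{proof}

As $d^{1/2}\le d^{5/8}$ and $d\le d^{3/2}$, this proves Theorem~\ref{thm:main}. By Markov's inequality, running with accuracy $\epsilon/3$ also gives an $\epsilon$-optimal point with probability at least $2/3$.

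\section{Conclusion}\label{sec:conclusion}

We derived the quantum speedup for stochastic convex optimization from a reflection identity, the reuse of a catalyst, and the center of gravity method. The second moment assumption enters the simulation through~\eqref{eq:moment}, as a bound on the squared length of the catalyst, which is why large gradients need no separate treatment. The argument does not close the gap between $\tO(d/\epsilon)$ and the $\Omega(\sqrt d/\epsilon)$ lower bound that~\cite{SZ} gives for $\epsilon=\mO(d^{-1/2})$. It would also be interesting to find an equally short proof that comes with a good gate count.

\end{document}
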